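# Nested Sketch Mechanism: Tight Oracle Bounds for Private Batch Queries on Symmetric Convex Data Classes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Low-Rank Mechanism of Yuan et al. reduces the error of differentially private linear queries by exploiting correlations between the queries. Its authors asked how to exploit correlations between data values as well. We study this question for real-valued databases that are expected to lie in a symmetric convex class, given by a linear optimization oracle. The benchmark is the least worst-case squared error of any $\epsilon$-differentially private mechanism, $\epsilon\le1$, for the given workload and class.

For workloads of rank $r$, we prove that the best competitive ratio achievable in polynomial time in this model is $\Theta(r^{2/3})$. The upper bound is attained by the *Nested Sketch Mechanism* (NSM), whose running time is polynomial in the dimensions, the database size and $1/\epsilon$. On some classes of compressible data, NSM is within polylogarithmic factors of optimal, and beats every Laplace factorization by a polynomial factor. Approximate privacy with $\delta\le\epsilon/100$ still forces a ratio of $\Omega((r/\log r)^{2/3})$ in polynomial time. When the oracle is given as a circuit, a polynomial gap remains under the randomized Exponential Time Hypothesis (pure privacy) or under obfuscation assumptions (approximate privacy).

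## 1. INTRODUCTION

A differentially private mechanism must add noise to its answers, and the central algorithmic question is how little noise suffices. We consider a database $x\in\mathbb R^n$ of unit counts and a batch of linear queries $Wx$. Two kinds of structure can reduce the error.

The first is structure in the queries. The matrix mechanism [19] and the Low-Rank Mechanism (LRM) [32] write $W=BL$, release $Lx$ with Laplace noise, and multiply by $B$. The second is structure in the data. A time series may have few significant frequencies [27], a histogram may be nearly piecewise constant [31], or the counts may be compressible in some basis [20]. Yuan et al. [32] close their paper by proposing to combine the two.

For example, suppose that $x$ is a combination of $n/2$ known, generic orthonormal patterns, with coefficients of total absolute value at most $1/(2\epsilon)$, and that we want to publish $x$ itself. Every Laplace strategy $L$ has squared error $\Omega(\epsilon^{-2})$, however its output is decoded. Yet the optimal error is about $n^{-1/3}\epsilon^{-2}$ (Corollary 2). So choosing a better factorization is not enough.

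We describe knowledge about the data by a symmetric convex set $X$. This covers ellipsoids of correlated values, bounds on total variation, $\ell_1$ bounds on Fourier or dictionary coefficients, and the bound on $\sum_i x_i^2$ in the relaxed LRM. Accuracy is required on $X$, and privacy is required everywhere. How close can one efficient algorithm come to the best mechanism for each pair $(W,X)$? Without data structure, a polylogarithmic factor is achievable [3, 16]. With it, the answer is different.

- **An algorithm.** For every workload of rank $r$ and every symmetric convex class given by an oracle, NSM is $\epsilon$-differentially private and has $O(r^{2/3})$ times the optimal squared error (Theorem 2). It also satisfies a geometric bound that can be much smaller (Theorem 1).
- **A matching lower bound.** With $\exp(r^{1/3})$ oracle calls, every $\epsilon$-private algorithm loses a factor $\Omega(r^{2/3})$ on some class. With polynomially many calls, $(\epsilon,\epsilon/100)$-private algorithms lose $\Omega((r/\log r)^{2/3})$ against the same pure-privacy benchmark (Theorem 3).
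- **Barriers without oracles.** For classes given by circuits, a ratio of $r^{1/5}$ is unattainable under the assumptions named in the abstract (Theorem 4). For explicitly listed dictionaries, a small polynomial ratio under pure privacy would give a fast algorithm for finding planted sparse vectors (Theorem 5).

Section 2 reviews earlier work, and Section 3 defines the model. Section 4 presents NSM and its error, and Section 5 its implementation. Section 6 gives the lower bounds, and Section 7 concludes. Proofs are in the appendix.

## 2. RELATED WORK

### 2.1 Mechanisms for Batch Queries

Hardt and Talwar [16] introduced packing lower bounds and the $K$-norm mechanism, together with a recursion that halves the dimension. Bhaskara et al. [3] made their polylogarithmic competitive ratio unconditional. Near-optimal mechanisms are also known when the only prior knowledge is the database size [4, 24, 26], and the square-root worst-case rate under pure privacy was recently attained in that setting [9, 33].

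The mechanisms of [18, 20, 27, 31] exploit particular kinds of data structure. We know of no earlier competitive analysis of efficient private mechanisms over general symmetric convex classes.

### 2.2 Techniques

Each level of NSM is an exponential mechanism [23] with a smoothed inverse-sensitivity score [1, 17]. Our analysis of a single such level gives only the ratio $O(r^2)$. Nikolov [25] combined one random projection with $K$-norm noise. Lemma 2 is an estimate for random sections of the kind proved by Litvak, Pajor and Tomczak-Jaegermann [21]. What is new in NSM is a nested family of sketches, each matched to a different neighborhood of the database within $X$, and decoded jointly.

Hiding a spike in a ball is a classical way to bound the power of convex-body oracles [6]. Georgiev and Hopkins [10] used group privacy to derive computational gaps. Theorems 3(a), 4(a) and 5 combine these two ideas. For approximate privacy we need a different construction, with two nearby spikes that are invisible to each other. The classical cryptographic lower bounds for query release [5, 7] use exponentially large universes, whereas here the database and workload are written out in full. Theorem 4(b) uses the pseudorandom-generator technique of Sahai and Waters [28].

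## 3. PRELIMINARIES

We write $|\cdot|$ for the Euclidean norm, and $B_1,B_2$ for the unit balls of $\ell_1,\ell_2$. The letters $c,C$ denote positive absolute constants.

### 3.1 Differential Privacy

Databases $x,x'\in\mathbb R^n$ are neighbors if $\|x-x'\|_1\le1$. A mechanism $M$ is $(\epsilon,\delta)$-differentially private if
$$\Pr[M(x)\in S]\le e^\epsilon\Pr[M(x')\in S]+\delta$$
for all neighbors and all events $S$. The case $\delta=0$ is $\epsilon$-differential privacy [8]. Throughout, $0<\epsilon\le1$. Taking $\lceil s/\epsilon\rceil$ steps between neighbors gives *group privacy*: if $\|x-x'\|_1\le s/\epsilon$, then
$$\Pr[M(x)\in S]\le e^{s+1}\big(\Pr[M(x')\in S]+(s+1)\delta/\epsilon\big).\tag{1}$$

### 3.2 Batch Queries on a Data Class

A *class* is a compact convex set $X\subset\mathbb R^n$ with $X=-X$. A public center other than $0$ can be subtracted first. Let $W$ be an $m\times n$ workload and let $r=\dim(WX)\le\operatorname{rank}W$. We assume $r\ge1$ and identify the span of $WX$ isometrically with $\mathbb R^r$.

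**DEFINITION 1.** *The error of $M$ is $\operatorname{err}(M)=\sup_{x\in X}\mathbb E|M(x)-Wx|^2$. Its infimum over all $\epsilon$-differentially private mechanisms on $\mathbb R^n$ is $\mathrm{OPT}$. The competitive ratio of $M$ is $\operatorname{err}(M)/\mathrm{OPT}$.*

An algorithm receives $W$, the span of $X$, a lower bound on the inradius of $X$ in that span, and a size bound $N$ with $X\subseteq NB_1$. It may call an oracle that, given $\theta\neq0$, returns a maximizer of $\langle\theta,\cdot\rangle$ over $X$. Up to precision, this is polynomially equivalent to a separation oracle [13]. The algorithm must be private for every class and every valid oracle.

*Polynomial time* means that the number of arithmetic operations and oracle calls is polynomial in $n,m,N,1/\epsilon$ and the logarithms of the condition numbers of $X$ and of $W$ on its span.

### 3.3 Local Bodies

For a bounded set $D$, let $\operatorname{rad}D=\sup_{d\in D}|d|$ and $w(D)=\mathbb E\sup_{d\in D}|\langle g,d\rangle|$, where $g$ is a standard Gaussian vector.

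**DEFINITION 2.** *The local body at scale $t$ is $K_t=W\big(2X\cap(t/\epsilon)B_1\big)$.*

It contains $W(x-x')$ whenever $x,x'\in X$ and $\epsilon\|x-x'\|_1\le t$. The bodies $K_t$ are symmetric, convex and increasing in $t$, and
$$K_{\lambda t}\subseteq\lambda K_t\qquad(\lambda\ge1).\tag{2}$$

## 4. NESTED SKETCH MECHANISM

A sketch with $k$ rows can be answered up to the uncertainty of changing about $k/\epsilon$ records. Long sketches therefore see every direction coarsely, and short sketches see a few directions precisely. NSM uses all lengths at once.

Let $J=\lceil\log_2r\rceil$ and $j_*=\frac13\log_2r$. For $0\le j\le J$, define a budget share and a scale:
$$\eta_j=\frac1{2(J+1)}+\frac{2^{-|j-j_*|/4}}{30},\qquad t_j=\frac{2^j}{\eta_j}.$$
Then $\sum_j\eta_j\le1$, and $t_j$ increases with $j$.

Let $G$ be a uniformly random $r\times r$ orthogonal matrix. Let $G_j$ consist of its first $k_j=\min(2^j,r)$ rows, and put $W_j=G_jW$. Let $\|\cdot\|_{(j)}$ be the norm on $\mathbb R^{k_j}$ with unit ball $G_jK_{t_j}$. The score of a candidate answer $z$ at level $j$ is
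$$F_j(x,z)=\min_{x'\in X}\Big\{\epsilon\|x-x'\|_1+t_j\|z-W_jx'\|_{(j)}\Big\}.\tag{3}$$
It is convex in $z$. Let $\Omega_j\supseteq W_jX$ be a data-independent parallelepiped, chosen in Section 5.

**Algorithm 1: Nested Sketch Mechanism**

1. Draw $G$.
2. For each $j$, draw $z_j\in\Omega_j$ with density proportional to $\exp(-\eta_jF_j(x,z)/4)$. A pointwise multiplicative error of $e^{\pm\epsilon\eta_j/4}$ in the density is allowed.
3. Find $\hat x\in X$ that minimizes $\max_j\|z_j-W_j\hat x\|_{(j)}$, up to additive error $1$.
4. Return $W\hat x$.

### 4.1 Optimality Analysis

We start with the packing bound of [16], localized to the class.

**LEMMA 1.** *Let $\alpha=\sqrt{\mathrm{OPT}}$ and $t\ge1$. There is a set $P\subseteq K_t$ of at most $e^{2t}$ points with $K_t\subseteq P+9\alpha B_2$. Moreover, $\operatorname{rad}K_t\le Ct\alpha$.*

The error of NSM depends on similar covers, but also on the Gaussian width of what the cover leaves over.

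**DEFINITION 3.** *$\Gamma_k$ is the smaller of $\operatorname{rad}K_k$ and*
$$\inf\Big\{\operatorname{rad}D+\frac{w(D)}{\sqrt k}\ :\ K_k\subseteq P+D,\ \ \#P\le e^{2k}\Big\}.$$

**LEMMA 2.** *Let $\rho_j=\operatorname{rad}(K_{2^j}\cap\ker G_{j-1})$, with $\ker G_{-1}=\mathbb R^r$. Then $\mathbb E\rho_j^2\le C\,\Gamma_{2^j}^2$ for $0\le j\le J$.*

**LEMMA 3.** *For $x\in X$, let $\Lambda=\max_j\|z_j-W_jx\|_{(j)}$. Then $\mathbb E[\Lambda^2\mid G]\le C$.*

Because the sketches are nested, the final error splits into pieces that lie in the sections of Lemma 2.

**THEOREM 1.** *NSM is $\epsilon$-differentially private on $\mathbb R^n$. For every workload and class,*
$$\sqrt{\operatorname{err}(\mathrm{NSM})}\ \le\ C\sum_{j=0}^J\frac{\Gamma_{2^j}}{\eta_j}\ \le\ C\log^2(2r)\max_{0\le j\le J}\Gamma_{2^j}.$$

Lemma 1 bounds $\Gamma_k$ by $C\alpha k$ and also by $C\alpha\sqrt{r/k}$. The two bounds cross at $k=r^{1/3}$.

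**THEOREM 2.** *For every workload and class, $\operatorname{err}(\mathrm{NSM})\le C\,r^{2/3}\,\mathrm{OPT}$.*

### 4.2 Classes with a Polylogarithmic Ratio

The first corollary covers known linear relations among the counts. With $E=\mathbb R^n$, it recovers a guarantee of the kind in [3, 16].

**COROLLARY 1.** *Let $X=E\cap NB_1$, where $E$ is a subspace and $N\ge r/\epsilon$. For every workload, NSM has competitive ratio $O(\log^4(2r))$.*

Call a subspace of $\mathbb R^n$ *spread* if all its vectors satisfy $\|v\|_1\ge c_0\sqrt n\,|v|$. Here $c_0$ is a fixed constant, small enough that a random subspace of dimension $n/2$ is spread with high probability [15].

**COROLLARY 2.** *Let $n$ be large and even, and let $a_1,\dots,a_{n/2}$ be an orthonormal basis of a spread subspace. Let $X=\frac1{2\epsilon}\operatorname{conv}\{\pm a_i\}$ and $W=I$. Then*
$$c\,n^{-1/3}\epsilon^{-2}\le\mathrm{OPT}\le\operatorname{err}(\mathrm{NSM})\le C\,n^{-1/3}\epsilon^{-2}\log^5n.$$
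*In contrast, let $L$ be any fixed matrix whose columns have $\ell_1$ norm at most $1$. Every post-processing of $Lx$ plus independent $\mathrm{Lap}(1/\epsilon)$ noise has error at least $c\,\epsilon^{-2}$.*

The last statement applies to LRM, to its relaxation, and to the compressive mechanism.

## 5. SAMPLING ALGORITHM

We use two published tools.

The first is the ellipsoid method [13]. It minimizes convex functions, to any prescribed accuracy, over bodies built from $X$ and $B_1$ by intersections, products and linear maps. It also finds coordinates in which such a symmetric $k$-dimensional body lies between $B_2$ and $\mathrm{poly}(k)B_2$.

The second is the grid walk used by Bassily, Smith and Thakurta [2]. Let $V$ be a convex $L$-Lipschitz function on a cube of side $\tau$ in $\mathbb R^k$. In time $\mathrm{poly}(k,L\tau,1/\xi)$, the walk outputs a point whose density is everywhere within $e^{\pm\xi}$ of the density proportional to $e^{-V}$.

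At level $j$, we choose coordinates that round $G_jK_{t_j}$ in this way. Since $W_jX\subseteq(1+\epsilon N)G_jK_{t_j}$, we can take $\Omega_j$ to be a cube of side $(1+\epsilon N)\,\mathrm{poly}(r)$ in those coordinates.

**LEMMA 4.** *With this choice, NSM runs in polynomial time.*

## 6. LOWER BOUNDS

### 6.1 Classes Given by an Oracle

**THEOREM 3.** *Let $r$ be sufficiently large and $2\le Q\le\exp(r^{1/3})$. Consider an algorithm that makes at most $Q$ oracle calls and is otherwise unrestricted.*

*(a) If it is $\epsilon$-differentially private, its competitive ratio is at least $c\,r^{2/3}$ on some class in $\mathbb R^r$, with $W=I$.*

*(b) If it is $(\epsilon,\delta)$-differentially private with $\delta\le\epsilon/100$, its competitive ratio is at least $c\,(r/\log Q)^{2/3}$ on some class in $\mathbb R^{r^2}$, with a workload of $r$ disjoint range counts.*

The hard classes have $N=O(r^{1/3}/\epsilon)$. So for each fixed $\epsilon$, Theorem 2, Lemma 4 and Theorem 3(a) show that the best polynomial-time ratio is $\Theta(r^{2/3})$.

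Each hard class is a small body with one long spike $u$. In part (a), privacy forces the algorithm to output $u$ occasionally on the database $0$, from which it cannot find $u$.

Approximate privacy permits an algorithm to release a spike that it found using the data, so part (b) needs more. We show that the algorithm cannot rule out a second spike $u'$ close to $u$. If that spike exists, accurate answers distinguish the two.

### 6.2 Classes Given Explicitly

We say that a class is *given by a circuit* if the algorithm receives a Boolean circuit that implements the oracle to a fixed polynomial number of bits of precision. The randomized Exponential Time Hypothesis states that 3-SAT on $\kappa$ variables has no randomized $2^{o(\kappa)}$-time algorithm.

**THEOREM 4.** *Fix $\epsilon$, let $W=I$, and consider full-dimensional classes in $\mathbb R^r$ given by circuits. No polynomial-time algorithm has competitive ratio $O(r^{1/5})$ in either of the following cases.*

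*(a) It is $\epsilon$-differentially private, and the randomized Exponential Time Hypothesis holds.*

*(b) It is $(\epsilon,\epsilon/100)$-differentially private, and there exist a perfectly correct indistinguishability obfuscator [11] and an injective length-doubling pseudorandom generator [12], both secure against polynomial-size circuits.*

Finally, we consider dictionaries whose atoms are listed. Call $E\subseteq\mathbb R^d$ *$s$-planted* if $E=\operatorname{span}(u)+E_0$, where $E_0$ is spread, $u$ has $s$ nonzero entries, and $\|u\|_1\ge\frac12\sqrt s\,|u|$.

**THEOREM 5.** *Fix $\epsilon$, and let $R=\sqrt{d/s}\to\infty$. Suppose that a polynomial-time $\epsilon$-differentially private algorithm has ratio $o(R^2)$ on all explicitly given classes $\operatorname{conv}\{\pm a_1,\dots,\pm a_d\}\subset\mathbb R^{2d}$, where $W$ returns the first $d$ counts. Then, given an $s$-planted subspace, one can compute in time $e^R\,\mathrm{poly}(d)$ a list that with probability at least $2/3$ contains a vector within $30^\circ$ of $u$.*

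For example, ratio $o(d^{0.02})$ would recover vectors with $d^{0.98}$ nonzero entries in time $\exp(O(d^{0.01}))$. We know of no such algorithm. For subspaces of dimension $d/2$, spectral methods need $s$ below about $\sqrt d$ [22]. Theorem 5 is a reduction, and does not establish hardness under a standard assumption.

## 7. CONCLUSION

For symmetric convex classes given by an oracle, combining query correlations with data correlations in polynomial time costs a factor $\Theta(r^{2/3})$ in worst-case squared error. NSM attains this ratio, and approximate privacy with $\delta\le\epsilon/100$ improves it by at most a factor $O(\log^{2/3}r)$. We have not determined the best ratio for asymmetric classes or for explicitly listed dictionaries. NSM also relies on general convex optimization and sampling, so a practical implementation remains to be found.

## REFERENCES

[1] H. Asi and J. Duchi. Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. *NeurIPS*, 2020.

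[2] R. Bassily, A. Smith, and A. Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. *FOCS*, 2014.

[3] A. Bhaskara, D. Dadush, R. Krishnaswamy, and K. Talwar. Unconditional differentially private mechanisms for linear queries. *STOC*, 2012.

[4] J. Błasiok, M. Bun, A. Nikolov, and T. Steinke. Towards instance-optimal private query release. *SODA*, 2019.

[5] D. Boneh and M. Zhandry. Multiparty key exchange, efficient traitor tracing, and more from indistinguishability obfuscation. *CRYPTO*, 2014.

[6] A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, and M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. *Mathematika*, 48, 2001.

[7] C. Dwork, M. Naor, O. Reingold, G. Rothblum, and S. Vadhan. On the complexity of differentially private data release. *STOC*, 2009.

[8] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

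[9] J. Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418, 2026.

[10] K. Georgiev and S. Hopkins. Privacy induces robustness: Information-computation gaps and sparse mean estimation. *NeurIPS*, 2022.

[11] S. Garg, C. Gentry, S. Halevi, M. Raykova, A. Sahai, and B. Waters. Candidate indistinguishability obfuscation and functional encryption for all circuits. *FOCS*, 2013.

[12] O. Goldreich. *Foundations of Cryptography: Basic Tools*. Cambridge, 2001.

[13] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[14] V. Guruswami and M. Sudan. Improved decoding of Reed–Solomon and algebraic-geometry codes. *IEEE Trans. Inf. Theory*, 45, 1999.

[15] B. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR*, 41, 1977.

[16] M. Hardt and K. Talwar. On the geometry of differential privacy. *STOC*, 2010.

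[17] S. Hopkins, G. Kamath, M. Majid, and S. Narayanan. Robustness implies privacy in statistical estimation. *STOC*, 2023.

[18] C. Li, M. Hay, G. Miklau, and Y. Wang. A data- and workload-aware algorithm for range queries under differential privacy. *PVLDB*, 7(5), 2014.

[19] C. Li, M. Hay, V. Rastogi, G. Miklau, and A. McGregor. Optimizing linear counting queries under differential privacy. *PODS*, 2010.

[20] Y. D. Li, Z. Zhang, M. Winslett, and Y. Yang. Compressive mechanism: Utilizing sparse representation in differential privacy. *WPES*, 2011.

[21] A. Litvak, A. Pajor, and N. Tomczak-Jaegermann. Diameters of sections and coverings of convex bodies. *J. Funct. Anal.*, 231, 2006.

[22] C. Mao and A. Wein. Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081, 2021.

[23] F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

[24] A. Nikolov. An improved private mechanism for small databases. *ICALP*, 2015.

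[25] A. Nikolov. Private query release via the Johnson–Lindenstrauss transform. *SODA*, 2023.

[26] A. Nikolov, K. Talwar, and L. Zhang. The geometry of differential privacy: The sparse and approximate cases. *STOC*, 2013.

[27] V. Rastogi and S. Nath. Differentially private aggregation of distributed time-series with transformation and encryption. *SIGMOD*, 2010.

[28] A. Sahai and B. Waters. How to use indistinguishability obfuscation. *STOC*, 2014.

[29] L. Valiant and V. Vazirani. NP is as easy as detecting unique solutions. *Theor. Comput. Sci.*, 47, 1986.

[30] R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.

[31] J. Xu, Z. Zhang, X. Xiao, Y. Yang, and G. Yu. Differentially private histogram publication. *ICDE*, 2012.

[32] G. Yuan, Z. Zhang, M. Winslett, X. Xiao, Y. Yang, and Z. Hao. Low-rank mechanism: Optimizing batch queries under differential privacy. *PVLDB*, 5(11), 2012.

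[33] Z. Zou. Pure differentially private query release via Laplace input smoothing. arXiv:2611.04721, 2026.

# APPENDIX

## A. PROOFS

The standard probabilistic inequalities used below can be found in [30]. We also use two elementary facts.

- If a symmetric convex set $K$ lies in $P+D$, then $\operatorname{rad}K\le\#P\cdot\operatorname{rad}D$. To see this, cover a longest segment of $K$.
- If $v\ne0$ and $|y-v|\le|v|/2$, then $y\neq0$ and $y$ is within $30^\circ$ of $v$. In particular, $\langle y,v\rangle\ge|y||v|/2$.

***Lemma 1:***

PROOF. Take an $\epsilon$-private $M$ with error at most $(9\alpha/8)^2$. (If $\alpha=0$, the argument with arbitrarily small positive $\alpha$ gives $K_1=\{0\}$, contrary to $r\ge1$.)

Let $Wv_1,\dots,Wv_\ell\in K_t$ have pairwise distances above $9\alpha$, where $v_i/2\in X$ and $\|v_i\|_1\le t/\epsilon$. The balls of radius $9\alpha/4$ around the points $Wv_i/2$ are disjoint. By Markov's inequality, $M(v_i/2)$ lies in the $i$-th ball with probability at least $3/4$. By (1), $M(0)$ lies in it with probability at least $\frac34e^{-t/2-1}$. Hence $\ell\le\frac43e^{t/2+1}\le e^{2t}$, and a maximal separated set is the required $P$.

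Taking $t=1$ gives $\operatorname{rad}K_1\le9e^2\alpha$, and (2) gives the bound on $\operatorname{rad}K_t$. □

***Lemma 2:***

PROOF. Clearly $\rho_j\le\operatorname{rad}K_{2^j}$. Now let $K_{2^j}\subseteq P+D$ with $\#P\le e^{2^{j+1}}$. If $j\le3$, then $\rho_j\le e^{16}\operatorname{rad}D$.

Otherwise put $k=2^{j-1}\ge8$. The subspace $\ker G_{j-1}$ is distributed as the kernel of a $k\times r$ standard Gaussian matrix $A$. Define
$$S=\sup_{d\in D}|Ad|,\qquad U=\max_{p\in P\setminus\{0\}}\frac{|p|}{|Ap|},$$
with $U=0$ if the maximum is over an empty set. If $p+d\in\ker A$, then $|Ap|=|Ad|\le S$. Thus $\rho_j\le\operatorname{rad}D+SU$.

Chevet's inequality and Gaussian concentration give
$$(\mathbb ES^4)^{1/4}\le C\big(w(D)+\sqrt k\operatorname{rad}D\big).$$
Each $|Ap|/|p|$ has the $\chi_k$ distribution. Its moment of order $-k/2$ is $2^{-k/4}\,\Gamma(k/4)/\Gamma(k/2)$, where $\Gamma(\cdot)$ is Euler's function. By Stirling's formula this is at most $(C/\sqrt k)^{k/2}$. Since $k/2\ge4$,
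$$(\mathbb EU^4)^{1/4}\le(\mathbb EU^{k/2})^{2/k}\le(e^{4k})^{2/k}\,C/\sqrt k\le C'/\sqrt k.$$
The Cauchy–Schwarz inequality now gives $(\mathbb E\rho_j^2)^{1/2}\le C(\operatorname{rad}D+w(D)/\sqrt k)$. □

***Lemma 3:***

PROOF. Let $x'$ attain the minimum in (3), and put $s=\epsilon\|x-x'\|_1$. Then $W(x'-x)\in K_s\subseteq(1+s/t_j)K_{t_j}$. By the triangle inequality,
$$\|z-W_jx\|_{(j)}\le1+\frac{F_j(x,z)}{t_j}=1+\frac{4V(z)}{2^j},\qquad V=\frac{\eta_jF_j(x,\cdot)}4.$$

The function $V$ is convex and vanishes at $z^\circ=W_jx\in\Omega_j$. So $V((z+z^\circ)/2)\le V(z)/2$, and a change of variables gives
$$\int_{\Omega_j}e^{-V/2}\le2^{k_j}\int_{\Omega_j}e^{-V}.$$
Allowing for the sampling error, $\mathbb Ee^{V(z_j)/2}\le2\cdot2^{k_j}$. For $a\ge1$, Markov's inequality yields
$$\Pr\big[\|z_j-W_jx\|_{(j)}>9+8a\big]\le\Pr\big[V(z_j)/2>2^j(1+a)\big]\le2e^{-2^ja}.$$
Summing over $j$ gives $\Pr[\Lambda>9+8a]\le4e^{-a}$ for every $G$. □

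***Theorem 1:***

PROOF. *Privacy.* Moving to a neighboring database changes $F_j(x,z)$ by at most $\epsilon$, whether or not $x\in X$. So the normalized target density changes by a factor at most $e^{\epsilon\eta_j/2}$. With the sampling error on both databases, level $j$ is $\epsilon\eta_j$-private. Composition and post-processing give the claim.

*Error.* Let $x\in X$, $y=W(\hat x-x)$ and $\lambda=2\Lambda+1$. Since $x$ is feasible in step 3, we have $\|G_jy\|_{(j)}\le\lambda$ for all $j$. So there are $v_j\in\lambda K_{t_j}$ with $G_jv_j=G_jy$. As $G_J$ is invertible, $v_J=y$. Put $v_{-1}=0$.

The rows of $G_{j-1}$ are among those of $G_j$, so $v_j-v_{j-1}\in\ker G_{j-1}$. By monotonicity of $t_j$ and (2),
$$v_j-v_{j-1}\in2\lambda K_{t_j}\subseteq(2\lambda/\eta_j)K_{2^j}.$$
Telescoping gives $|y|\le2\lambda\sum_j\rho_j/\eta_j$. Apply Lemma 3 conditionally on $G$, then Minkowski's inequality and Lemma 2. This proves the first bound. The second follows from $\eta_j\ge1/(2J+2)$. □

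***Theorem 2:***

PROOF. Let $k=2^j\le2r$. Lemma 1 gives $\Gamma_k\le\operatorname{rad}K_k\le C\alpha k$. With $D=9\alpha B_2$, it also gives $\Gamma_k\le C\alpha\sqrt{r/k}$. Together,
$$\Gamma_{2^j}\le C\alpha\,r^{1/3}\,2^{-|j-j_*|/2}.$$
Since $1/\eta_j\le30\cdot2^{|j-j_*|/4}$, the sum in Theorem 1 is at most $C\alpha r^{1/3}$. □

***Corollary 1:***

PROOF. Here $K_t=tK_1$ for $t\le2r$. Fix $k=2^j$. For $s=k,2k,\dots,2^J$, Lemma 1 gives a net of $K_k=(k/s)K_s$ with at most $e^{2s}$ points and radius $9\alpha k/s$. Let $p_s(v)$ be the point of this net nearest to $v$. The set $D=\{v-p_k(v):v\in K_k\}$ has radius at most $9\alpha$.

There are at most $e^{6s}$ differences $p_{2s}(v)-p_s(v)$, each of length at most $14\alpha k/s$. Their Gaussian width is therefore at most $C\alpha k/\sqrt s$. The remainders $v-p_{2^J}(v)$ have width at most $9\alpha k\sqrt r/2^J\le9\alpha\sqrt k$. Summing gives $w(D)\le C\alpha\sqrt k$, so $\Gamma_k\le C\alpha$. Apply Theorem 1. □

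***Corollary 2:***

PROOF. *Upper bound.* By Sudakov's inequality, $K_k$ has a net with at most $e^{2k}$ points and radius $Cw(K_k)/\sqrt k$. The residuals have width at most $2w(K_k)$, so
$$\Gamma_k\le Cw(K_k)/\sqrt k\le C\sqrt{\log n}\,/(\epsilon\sqrt k).$$
Spreadness gives $\Gamma_k\le\operatorname{rad}K_k\le Ck/(\epsilon\sqrt n)$. The smaller of these bounds is at most $C(\log n)^{1/3}n^{-1/6}/\epsilon$. Apply Theorem 1.

*Lower bound on OPT.* Let $k=\lceil5n^{1/3}\rceil$ and $t=\frac12\sqrt{n/k}$. All vectors $\frac1{2\epsilon k}\sum_{i\le k}\pm a_i$ lie in $K_t$. By the Gilbert–Varshamov bound, at least $e^{k/8}>e^{2t}$ of them have pairwise distances at least $1/(2\epsilon\sqrt k)$. Two of these share a net point in Lemma 1, so $18\alpha\ge1/(2\epsilon\sqrt k)$.

*Laplace strategies.* Since $\|L\|_F^2\le n$, some $i$ has $|La_i|^2\le2$. Shifting $\mathrm{Lap}(1/\epsilon)$ by $\mu$ gives Kullback–Leibler divergence at most $\epsilon^2\mu^2/2$. So the releases on $0$ and on $a_i/(2\epsilon)$ have divergence at most $1/4$, and total variation distance below $1/2$. On one of these two databases, any decoder errs by at least $1/(4\epsilon)$ with probability at least $1/4$. □

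***Lemma 4:***

PROOF. Clipping the coordinates of $x$ to $[-N,N]$ changes $F_j(x,\cdot)$ only by a constant, so we may assume that $x$ is bounded. Evaluating (3) and performing step 3 are convex programs of the kind described in Section 5.

In the chosen coordinates, $V=\eta_jF_j/4$ is $2^j$-Lipschitz on a cube of polynomial side. Run the grid walk with $\xi=c\,\epsilon\eta_j$, evaluating $V$ deterministically to additive accuracy $\xi$. The evaluation error changes stationary probabilities and edge flows by factors $e^{O(\xi)}$. It therefore preserves polynomial mixing and, for small $c$, the accuracy required in step 2. □

***The hard classes:***

Fix an integer $b\ge1$ and a number $R\ge2$. Put $n=br$ and $\rho=\sqrt r/R$. The workload sums $r$ consecutive blocks of $b$ counts.

Competitive ratios are unchanged by rescaling, so we normalize in two ways. We divide the workload by $\sqrt b$, so that $W$ has orthonormal rows. We also rescale the data so that neighbors are at $\ell_1$ distance at most $\epsilon n/R$. Then (1) applies at distance $sn/R$.

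With $\Pi=W^TW$, let
$$H=\{x:\ |\Pi x|\le\rho,\ \ |x-\Pi x|\le\rho\sqrt b\}.$$
Its support function is $h(\theta)=\rho|\Pi\theta|+\rho\sqrt b\,|\theta-\Pi\theta|$. Since $\|\Pi\theta\|_\infty\le|\Pi\theta|/\sqrt b$,
$$h(\theta)\ge\rho|\theta|,\qquad h(\theta)\ge\rho\sqrt b\,\|\theta\|_\infty.\tag{4}$$

For $u,u'\in\{\pm1\}^n$, define
$$X_u=\operatorname{conv}(H\cup\{\pm u\}),\qquad X_{u,u'}=\operatorname{conv}(H\cup\{\pm u,\pm u'\}).$$
All these classes contain $\rho B_2$ and lie in $nB_1$, and the algorithm is given only these bounds. If some spike has inner product above $h(\theta)$ with $\theta$, the oracle returns the lexicographically first maximizing spike. Otherwise it returns a fixed maximizer over $H$.

The oracles of $X_u$ and $X_{u,u'}$ can differ on $\theta$ only if $|\langle\theta,u'\rangle|\ge\max\{h(\theta),|\langle\theta,u\rangle|\}$. For any $p\in[0,\frac12]$, this implies
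$$|\langle\theta,\ u'-(1-2p)u\rangle|\ge2p\,h(\theta).\tag{5}$$

Call $u$ *typical* if $\frac12\sqrt r\le|Wu|\le2\sqrt r$. For uniform $u$, the variable $|Wu|^2$ has mean $r$ and variance at most $2r$. So $u$ is typical with probability $1-O(1/r)$, and always when $b=1$.

**LEMMA 5.** *For typical $u$, the class $X_u$ has $\mathrm{OPT}\le25r/R^2$. Consequently, if a mechanism has ratio at most $R^2/40000$ on $X_u$, then with probability at least $0.99$ its output $y$ on the database $u$ satisfies*
$$y\ne0,\qquad\langle y,Wu\rangle\ge|y|\sqrt r/4.\tag{6}$$

PROOF. Release $\hat\lambda=\langle u,x\rangle/n+\mathrm{Lap}(1/R)$, which is $\epsilon$-private, and output $\hat\lambda Wu$. Every $x\in X_u$ has the form $\lambda u+v$ with $v\in H$. Since $|v|^2\le2n/R^2$, we have $\mathbb E(\hat\lambda-\lambda)^2\le4/R^2$. The root mean squared error is thus at most $2|Wu|/R+\rho\le5\rho$.

The stated ratio therefore means error at most $r/1600$. By Markov's inequality, $|y-Wu|\le\sqrt r/4\le|Wu|/2$ with probability at least $0.99$, which gives (6). □

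***Theorem 3:***

PROOF. In each part we choose $R$, assume ratio at most $R^2/40000$ on every $X_u$, and derive a contradiction. Let $u$ be uniform.

*(a)* Take $b=1$ and $R=r^{1/3}/2$. Run the algorithm on the database $0$ with the oracle of $H$. This run is independent of $u$. By (4) and Hoeffding's inequality, each call would be answered differently for $X_u$ with probability at most $2e^{-\rho^2/2}$. The output satisfies (6) with probability at most $e^{-r/32}$.

So with the oracle of $X_u$ and the database $0$, event (6) has probability at most $2Qe^{-\rho^2/2}+e^{-r/32}$. Apply (1) to the databases $u$ and $0$ with $s=R$, and average over $u$:
$$0.99\le e^{R+1}\big(2Q\,e^{-2r^{1/3}}+e^{-r/32}\big).$$
The right side tends to $0$, a contradiction.

*(b)* Take $b=r$, $R=c_1(r/\log Q)^{1/3}$ and $p=1/(4R)$, for a small constant $c_1$. Obtain $u'$ by flipping each sign of $u$ independently with probability $p$. The pair $(u,u')$ is exchangeable. Given $u$, the vector $\zeta=u'-(1-2p)u$ has independent centered coordinates, bounded by $2$ and of variance at most $4p$.

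Consider the run on the database $u$ with the oracle of $X_u$. Given $u$, it is independent of $\zeta$.

*The second spike is invisible.* Fix a call $\theta$. By (4) and $\sqrt b\ge\rho$, Bernstein's inequality bounds the probability of (5) by
$$2\exp\left(-\frac{4p^2h(\theta)^2}{8p|\theta|^2+\frac83\,p\,h(\theta)\|\theta\|_\infty}\right)\le2\exp\Big(-\frac{3p\rho^2}{8}\Big)=2\exp\Big(-\frac{3r}{32R^3}\Big).$$
For small $c_1$ this is at most $0.01/Q$. So substituting the oracle of $X_{u,u'}$ changes the run with probability at most $0.01$.

*The output distinguishes the spikes.* Let $S=\{y:\langle y,W(u-u')\rangle>0\}$. We have
$$\langle y,W(u-u')\rangle=2p\langle y,Wu\rangle-\langle W^Ty,\zeta\rangle.$$
If $y$ satisfies (6), the first term is at least $p|y|\sqrt r/2$. The second has mean zero and variance at most $4p|y|^2$. By Chebyshev's inequality, $y\notin S$ then has probability at most $16/(pr)=o(1)$. By Lemma 5, the output lies in $S$ with probability at least $0.98$.

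*Contradiction.* With the oracle of $X_{u,u'}$, the output on $u$ therefore lies in $S$ with probability at least $0.97$. By exchangeability, the output on $u'$ lies in $S$ with probability at most $0.03$. With probability $1-o(1)$, we have $\|u-u'\|_1\le4pn=n/R$. Apply (1) with $s=1$ to each such pair, and average:
$$0.97\le e^2(0.03+0.02)+o(1)<0.4.$$
This is the required contradiction. □

***A code for the spikes:***

To implement the oracles by circuits, we draw the spikes from a list-decodable code. Let $q$ be a power of two, let $n=q^3$, and let $A\subseteq\mathbb F_q$ have $pq$ elements. View $\mu\in\{0,1\}^\kappa$, with $\kappa<q$, as the coefficient vector of a polynomial $f_\mu$ over $\mathbb F_q$. Define $\xi(\mu)\in\{0,1\}^n$ by
$$\xi(\mu)_{(a,\beta,\gamma)}=\mathbf 1[\beta f_\mu(a)+\gamma\in A],\qquad a,\beta,\gamma\in\mathbb F_q.$$
This vector has exactly $pn$ ones.

**LEMMA 6.** *Given $\theta\ne0$, one can list in deterministic polynomial time all $\mu$ with*
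$$|\langle\theta,\xi(\mu)-p\mathbf 1\rangle|\ge3q\sqrt{\kappa p}\,|\theta|.$$

PROOF. For $a,v\in\mathbb F_q$, let $e_{a,v}$ have the entries $\mathbf 1[\beta v+\gamma\in A]-p$ at the positions $(a,\beta,\gamma)$, and zeros elsewhere. These vectors are orthogonal, because $(\beta v+\gamma,\beta v'+\gamma)$ is uniform on $\mathbb F_q^2$ when $v\ne v'$. Each has norm at most $q\sqrt p$, and $\xi(\mu)-p\mathbf 1=\sum_ae_{a,f_\mu(a)}$.

Define integer weights
$$\omega(a,v)=\Big\lfloor\frac{|\langle\theta,e_{a,v}\rangle|}{\sqrt p\,|\theta|}\Big\rfloor.$$
Bessel's inequality gives $\sum\omega^2\le q^2$. Each required $\mu$ has $\sum_a\omega(a,f_\mu(a))\ge3q\sqrt\kappa-q\ge2q\sqrt\kappa$.

The weighted Guruswami–Sudan algorithm [14] lists all $f$ of degree below $\kappa$ with $\sum_a\omega(a,f(a))>\sqrt{\kappa\sum\omega(\omega+1)}$. Its running time is polynomial in $q$ and the total weight. This threshold is at most $q\sqrt{2\kappa}$, so the list contains every required $\mu$. □

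***Theorem 4:***

PROOF. We use the hard classes with $b=1$ and $r=n=q^3$.

*(a)* Take a satisfiable 3-CNF formula on $\kappa$ variables. Adding random parity constraints [29] leaves exactly one solution $\mu$ with probability $\Omega(1/\kappa)$. Assume that this happens.

Let $R=\lceil\kappa/\log\kappa\rceil$ and $p=1/2$, and let $q$ be the least power of two with $q\ge18\kappa R^2$. Put $u=2\xi(\mu)-\mathbf 1$. If $|\langle\theta,u\rangle|\ge\rho|\theta|$, then Lemma 6 lists $\mu$, and checking the constraints identifies it. So we can build a polynomial-size circuit for the oracle of $X_u$ without knowing $\mu$.

Since $n=O(\kappa^9)$, we have $n^{1/5}=o(R^2)$. By Lemma 5 and (1), the supposed algorithm, run on the database $0$, outputs some $y$ satisfying (6) with probability at least $0.99e^{-R-1}$. For $R\ge4$, list decoding this $y$ reveals $\mu$. Repeating the experiment $O(\kappa e^R)$ times, with a clock on each run, solves 3-SAT in randomized time $2^{o(\kappa)}$.

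*(b)* Let $\mathcal O$ be the obfuscator and $g:\{0,1\}^\kappa\to\{0,1\}^{2\kappa}$ the generator. Let $R=\Theta(\kappa^4)$ be a power of two, let $p=1/(4R)$, and let $q$ be the least power of two with $q\ge36\kappa R^3$. Then $n=\Theta(R^{39/4})$, so $n^{1/5}=o(R^2)$. Also $p\rho\ge3q\sqrt{\kappa p}$.

Draw $u$ and $\mu$ uniformly, and put $u'=u\odot(\mathbf 1-2\xi(\mu))$, where $\odot$ is the entrywise product. Given $\mu$, the pair $(u,u')$ is exchangeable, and $\|u-u'\|_1=2pn\le n/R$.

For $\sigma\in\{0,1\}^{2\kappa}$, define a circuit $C[u,\sigma]$ as follows. On input $\theta$, it list decodes $\theta\odot u$ and looks for a preimage of $\sigma$ in the list. If it finds one, it computes the corresponding $u'$ and answers for $X_{u,u'}$. Otherwise it answers for $X_u$.

Condition (5) implies $|\langle\theta\odot u,\xi(\mu)-p\mathbf 1\rangle|\ge p\rho|\theta|$, which puts $\mu$ on the list. Hence $C[u,g(\mu)]$ and $C[u',g(\mu)]$ both compute the oracle of $X_{u,u'}$. For uniform $\sigma$, the circuit $C[u,\sigma]$ computes the oracle of $X_u$, except with probability $2^{-\kappa}$.

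Let $y$ be the output on the database $u$ with the circuit $\mathcal O(C[u,\sigma])$. Consider the event that (6) holds and that list decoding $y\odot u$ yields no preimage of $\sigma$. For uniform $\sigma$, its probability is at least $0.99-2^{-\kappa}$, by Lemma 5. The event is efficiently testable, so for $\sigma=g(\mu)$ its probability is at least $0.98$.

On this event $\mu$ is not on the list, and so
$$\tfrac12\langle y,u-u'\rangle=p\langle y,u\rangle+\langle y\odot u,\xi(\mu)-p\mathbf 1\rangle>p|y|\big(\sqrt n/4-\rho\big)\ge0.$$
Thus $y$ lies in $S=\{y:\langle y,u-u'\rangle>0\}$ with probability at least $0.98$.

By symmetry, the output on $u'$ with $\mathcal O(C[u',g(\mu)])$ lies in $S$ with probability at most $0.02$. The two circuits have the same size and compute the same function. Their obfuscations are therefore indistinguishable, even given $u$ and $u'$. So the output on $u'$ with $\mathcal O(C[u,g(\mu)])$ lies in $S$ with probability at most $0.03$.

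Applying (1) with $s=1$ for each fixed circuit and averaging gives $0.98\le e^2(0.03+0.02)$, which is false. □

***Theorem 5:***

PROOF. We return to the original normalization of neighbors. Let $\Pi$ now denote the orthogonal projection onto $E^\perp$. Take the atoms $a_i=(R/\epsilon)(e_i,\ d^2\Pi e_i)$. The databases in the class are the vectors $(v,d^2\Pi v)$ with $\|v\|_1\le R/\epsilon$, and the answer is $v$.

We first bound OPT using a mechanism that knows $\sigma=\operatorname{sign}(u)$. On a database $(x_1,x_2)$, it releases
$$z_1=\langle\sigma,x_1\rangle+\mathrm{Lap}(1/\epsilon),\qquad z_2=x_2+\mathrm{Lap}(1/\epsilon)^d.$$
This is $\epsilon$-private. It outputs the $\hat v\in(R/\epsilon)B_1$ that minimizes $|\langle\sigma,\hat v\rangle-z_1|+\|d^2\Pi\hat v-z_2\|_1/d$. The difference $y=\hat v-v$ then satisfies
$$|\langle\sigma,y\rangle|+d\,\|\Pi y\|_1\le Z,\qquad\mathbb EZ^2\le C/\epsilon^2.$$

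Write $y-\Pi y=\lambda u+y_0$ with $y_0\in E_0$. Taking the $\ell_1$ norm outside the support of $u$ gives
$$(c_0\sqrt d-\sqrt s)\,|y_0|\le2R/\epsilon+Z.$$
Taking the inner product with $\sigma$ gives $|\lambda|\,\|u\|_1\le Z+\sqrt s\,|y_0|$, and so $|\lambda u|\le2Z/\sqrt s+2|y_0|$. Since $R/\sqrt d=1/\sqrt s$ and $s=o(d)$, we conclude that $\mathrm{OPT}\le C/(\epsilon^2s)$.

The database with $v=(R/\epsilon)\,u/\|u\|_1$ has second block zero. Its $\ell_1$ norm is $R/\epsilon$, and $|v|^2\ge R^2/(\epsilon^2s)$. An algorithm with ratio $o(R^2)$ answers it within $|v|/2$ with probability at least $1/2$. By (1), its output on the database $0$ is within $30^\circ$ of $u$ with probability at least $e^{-R-1}/2$. The outputs of $O(e^R)$ independent runs on $0$ form the required list. □
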